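# Diamonds in Causal Abstraction Networks: A Dichotomy for Consistent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal abstraction network (CAN) relates causal models of different granularity through linear maps that must agree along all paths. Existing methods learn these maps one edge at a time. This work asks whether exact solutions on all edges guarantee that a consistent CAN exists. They do if and only if the underlying poset contains no *diamond*, that is, no model that is abstracted to another through two incomparable intermediate models.

On every fixed poset with a diamond, the existence of a consistent CAN is hard to decide, even for Gaussian models whose edge problems are all solvable. Without structural priors it is strongly NP-hard, and with full priors it is complete for the existential theory of the reals. In particular, it is NP-hard to decide whether four lists of integers are the spectra of a symmetric matrix, of its compressions to two subspaces, and of its compression to a common subspace of both. For low-rank perturbations of isotropic covariances, large dimension gaps make eigenvalue interlacing sufficient on every poset, and we determine the required gap up to a constant factor.

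## 1. Introduction

A single system is often modeled at several resolutions. In finance, for instance, one analyst may group stocks by industry and another by country, while a third models only a market index. The index can then be reached from the stocks in two ways. For it to have one meaning, both routes must yield the same combination of stocks.

The *causal abstraction network* (CAN) of D'Acunto et al. (2025a) formalizes this situation. Models sit on the elements of a poset, abstractions are transposes of matrices with orthonormal columns, and the assignment of matrices is a functor. Functoriality is the agreement between routes just described.

The accompanying learning method works locally. It screens pairs of models by an eigenvalue interlacing test, fits an abstraction on each surviving pair, and composes the results. Nothing in these local problems forces two routes to agree. Since an edge usually has many solutions, one might hope to obtain agreement by choosing among them. This leads to our question.

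> *If every edge admits an exact abstraction, can the abstractions be chosen to form a consistent CAN? If not, how hard is it to tell?*

**Roadmap.** Secs. 2 and 3 review related works and list our contributions. Sec. 4 fixes the setting, and Sec. 5 states the results. Sec. 6 discusses their scope, and Sec. 7 concludes. All proofs are in App. A.

## 2. Related Works

Linear causal abstractions were studied by Massidda et al. (2024). The orthonormality constraint and the interlacing test come from the semantic embedding principle of D'Acunto et al. (2025b). CANs and their edgewise learning are due to D'Acunto et al. (2025a, 2026), whose synthetic experiments use chains, stars and trees. Other recent local-to-global questions concern a model that is not given: Schooltink and Zennaro (2026) study a multi-level marginal problem, and Russo and Somers (2026) study the identifiability of a shared model. In our problem all models are given, and only the maps are unknown.

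For Gaussians without structural priors, our question is an inverse eigenvalue problem. Fan and Pall (1957) solved it for one edge, and hence for chains. The closest classical problems are tractable. The spectra of $A$, $B$ and $A+B$ form a polyhedral cone (Klyachko, 1998), in which membership is a linear program of polynomial size (Knutson and Tao, 1999). The spectra of a matrix and two complementary principal blocks are governed by the same theory (Li and Poon, 2003).

Alekseev et al. (2025) characterize the nonconvex set of spectra of six matrices forming a tetrahedron by an infinite family of inequalities. NP-hardness is known for inverse eigenvalue problems with entrywise constraints (Borobia and Canogar, 2017). We know of no earlier hardness result for a fixed number of compressions with no distinguished basis.

Our proofs use several standard tools: concave penalties for binary variables (Raghavachari, 1969), the rank-one inverse eigenvalue formula (see Golub, 1973), the multiplicative Lidskii inequality (see Li and Mathias, 1999), and the factorization lemma of Douglas (1966).

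## 3. Contributions

From the *structural* standpoint, we show that edgewise learning is exact precisely on posets without diamonds (Thm. 3).

From the *computational* standpoint, we show that one diamond makes the problem intractable. Our main result is strong NP-hardness without priors, which persists under a tolerance on the edges (Thm. 4). With full priors the problem is $\exists\mathbb R$-complete (Thm. 6). In both cases every edge is solvable, so the difficulty comes from consistency alone.

From the *design* standpoint, we give a condition on the dimensions under which interlacing suffices on every poset, and we show that it is sharp up to a constant factor (Thm. 7).

## 4. Background

**Consistent CANs.** Let $P$ be a poset with $N$ elements, where $i<j$ means that $j$ is coarser than $i$. Its *edges* are the cover relations. Node $i$ carries a distribution $\chi_i$ on $\mathbb R^{d_i}$, with $d_i>d_j$ whenever $i<j$. Write $\mathrm{St}(\ell,h)=\{V\in\mathbb R^{\ell\times h}:V^\top V=I\}$. A *consistent CAN* on $P$ is a family $V_{ij}\in\mathrm{St}(d_i,d_j)$, $i\le j$, such that
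$$V_{ii}=I,\qquad V_{ik}=V_{ij}V_{jk}\quad(i\le j\le k).\tag{1}$$
This is the embedding functor of D'Acunto et al. (2025a). A matrix $V_{ij}$ *solves* its edge if $V_{ij}^\top$ pushes $\chi_i$ forward to $\chi_j$. For centered Gaussians this means $V_{ij}^\top\Sigma_iV_{ij}=\Sigma_j$.

**Structural priors.** In the *free setting* all Stiefel matrices are allowed, as in Problems (P1) and (P2) of D'Acunto et al. (2025a). In the *constructive setting*, used by their local solver, we are also given binary matrices $B_{ij}$. These have one $1$ per row and no zero column, and they satisfy $B_{ik}=B_{ij}B_{jk}$. Thus $B_{ij}$ partitions the variables of $i$ into blocks, and $V_{ij}$ must vanish wherever $B_{ij}$ does. Our results hold whether or not the other entries are required to be nonzero.

**Interlacing.** The *compression* of a symmetric matrix $A$ to the range of $V\in\mathrm{St}(\ell,h)$ is $V^\top AV$. Let $A$ and $A'$ be symmetric, with eigenvalues $\alpha_1\ge\dots\ge\alpha_\ell$ and $\beta_1\ge\dots\ge\beta_h$. By the theorems of Cauchy and of Fan and Pall (1957), $A'=V^\top AV$ for some $V\in\mathrm{St}(\ell,h)$ if and only if
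$$\alpha_a\ge\beta_a\ge\alpha_{a+\ell-h}\qquad\text{for all }a\in[h].\tag{2}$$

**Complexity.** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the solvability of real polynomial equations and inequalities. We use two complete problems.

- *Exact cover by 3-sets* (X3C): given triples $S_1,\dots,S_n\subseteq[q]$, do some of them partition $[q]$? This is NP-complete (Garey and Johnson, 1979).
- Do given rational polynomials of degree at most two have a common zero in the closed unit ball? This is $\exists\mathbb R$-complete (Schaefer, 2013).

## 5. From Edges to Networks

Sec. 5.1 identifies the obstruction. Secs. 5.2 and 5.3 establish its computational cost in the two settings, and Sec. 5.4 gives a regime in which it disappears.

### 5.1 Diamonds

**Definition 1.** A collection $(\chi_i)_{i\in P}$ is *edgewise realizable* if every edge has a solution. It is *realizable* if a consistent CAN solves all edges. A *diamond* consists of nodes $v_0<v_1<v_3$ and $v_0<v_2<v_3$, with $v_1$ and $v_2$ incomparable.

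**Example 2.** On a diamond, take the covariances
$$\Sigma_0=\mathrm{diag}(1,3,5),\quad\Sigma_1=\mathrm{diag}(2,5),\quad\Sigma_2=\mathrm{diag}(1,4),\quad\Sigma_3=(\tau).$$
By (2), they are edgewise realizable for every $\tau\in[2,4]$. However, the range of $V_{01}$ must be $\mathrm{span}(e_3,e_1\pm e_2)$, and that of $V_{02}$ must be $\mathrm{span}(e_1,e_2\pm e_3)$. These planes meet in a line spanned by $(1,\pm1,\pm1)$. Hence the collection is realizable only for $\tau=3$.

**Theorem 3.** *The following hold in both settings.*

1. *If $P$ has no diamond, any choice of edge solutions extends to a consistent CAN.*
2. *If $P$ has a diamond, some edgewise realizable collection of Gaussians is not realizable.*

*Proof.* See App. A.1. ∎

Thus, in the free setting and without diamonds, centered Gaussians are realizable exactly when (2) holds on each edge. This can be checked in polynomial time.

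### 5.2 Hardness without structural priors

Example 2 might suggest adding a few inequalities to (2). The next result shows that no efficiently checkable condition can work, unless $\mathrm P=\mathrm{NP}$. Here $W_2$ is the 2-Wasserstein distance.

**Theorem 4.** *Fix a poset $P$ with a diamond, and consider the free setting. From an X3C instance one can compute in polynomial time Gaussians $\chi_x=\mathcal N(0,\Sigma_x)$, $x\in P$, with the following properties. Each $\Sigma_x$ is diagonal, with positive integer diagonal entries of polynomially bounded magnitude, and:*

1. *the collection is edgewise realizable;*
2. *if an exact cover exists, the collection is realizable;*
3. *otherwise, every consistent CAN has an edge $x<y$ with $W_2\big((V_{xy}^\top)_\#\chi_x,\chi_y\big)\ge1$.*

*Proof.* See App. A.2. ∎

When $P$ is the diamond itself, a consistent CAN amounts to three subspaces of $\mathbb R^{d_0}$ with orthonormal bases. This gives a statement of pure linear algebra.

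**Corollary 5.** *Given four lists of integers written in unary, it is NP-hard to decide whether there are a real symmetric matrix $A$ and subspaces $U_1$, $U_2$ and $W\subseteq U_1\cap U_2$ such that the lists are the spectra of $A$ and of its compressions to $U_1$, $U_2$ and $W$.*

The proof turns compressions into positive semidefinite updates of one matrix, whose spectrum is split into well-separated clusters. Because $U_2$ has small codimension $n$, all clusters depend on one hidden $n\times n$ matrix with eigenvalues $t_j\in[0,1]$. Each cluster bounds a product of some of the $t_j$, or of some of the $1-t_j$, and the spectrum on $U_1$ selects which. Bounds of the first kind are linear in $\log t_j$, while those of the second kind are concave. Together they force binary choices.

### 5.3 Hardness with full structural priors

Knowing which variables are aggregated does not remove the difficulty.

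**Theorem 6.** *Fix a poset $P$ with a diamond. In the constructive setting, realizability of centered Gaussians with rational positive definite covariances is $\exists\mathbb R$-complete. This remains true when an exact solution of every edge is supplied with the input.*

*Proof.* See App. A.3. ∎

On the diamond itself, three of the four covariances in the hard instances are identity matrices.

### 5.4 Wide dimension gaps

The instances of Thm. 4 have one edge whose dimension gap is much smaller than the rank of $\Sigma_x-I$. The obstruction vanishes when all gaps are large.

**Theorem 7.** *In the free setting, consider centered Gaussians with $\Sigma_i=\sigma^2I+A_i$, where $A_i\succeq0$ has rank at most $r$.*

1. *If all dimensions $d_i$ and all edge gaps $d_i-d_j$ are at least $rN$, then interlacing on the edges implies realizability, on any poset.*
2. *If $N$ is odd and $D$ is an integer with $r\le D<r(N-1)/4$, this implication fails for some poset with $N$ elements and some such collection whose dimensions and gaps are all at least $D$.*

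*Proof.* See App. A.4. ∎

## 6. Discussion

Thm. 3 justifies edgewise learning on the chains, stars and trees where it has been tested. It also covers networks with undirected cycles, provided they contain no diamond. On other networks, even a perfect local solver can accept every edge although no consistent CAN fits the data.

This does not contradict the equivalence between consistency and orthonormal columns in D'Acunto et al. (2025a). That result concerns families that are already functors, and independently learned maps need not form one.

Our results have limitations. They are worst-case statements, and the tolerance in Thm. 4 is inverse polynomial relative to the scale of the covariances. Like the learning problem they address, they concern distributions and impose no interventional constraints.

## 7. Conclusions and future works

The shape of the poset decides whether learning a consistent CAN is a local problem. For Gaussians in the free setting, it is polynomial without diamonds and strongly NP-hard with one.

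Two questions remain open. The problem of Cor. 5 lies in $\exists\mathbb R$, and we do not know whether it is complete for this class. We also do not know whether hardness persists at a constant relative tolerance.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

**Lemma 8.** *If $P$ has no diamond, any $i<j$ are joined by exactly one chain of edges. Otherwise, $P$ has a diamond in which $v_0<v_1$ and $v_0<v_2$ are edges. For such a diamond, define the* type *of a node by $\pi(v_1)=1$, $\pi(v_2)=2$, $\pi(x)=3$ for all other $x>v_0$, and $\pi(x)=0$ elsewhere. Then $\pi$ is order-preserving onto the poset $0<1,2<3$.*

*Proof.* Two different chains of edges with the same endpoints first separate at some node $v_0$. They continue to distinct covers $v_1,v_2$ of $v_0$, which form a diamond with $v_0$ and the final endpoint. Conversely, any diamond yields two such chains. Finally, $\{x:x>v_0\}$ is upward closed and has $v_1,v_2$ among its minimal elements, so $\pi$ preserves order. ∎

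Without diamonds, define $V_{ij}$ as the product of the edge solutions along the unique chain. These products satisfy (1) and respect any priors, which proves part 1. Part 2 follows by applying the reductions of Thms. 4 and 6 to a negative instance. ∎

In Apps. A.2 and A.3 we fix a diamond as in Lem. 8. We also fix a map $\nu:P\to[N]$ with $\nu(x)>\nu(y)$ whenever $x<y$.

### A.2 Proof of Theorem 4

**Parameters.** We may assume that the triples are distinct and that their union is $[q]$. Put
$$w_c=c+4qc^2+16q^3c^3,\qquad\omega_j=\sum_{c\in S_j}w_c,\qquad K=1+\sum_j\omega_j.$$
The number $\omega_j$ determines the first three power sums of $S_j$, and hence $S_j$. We may therefore assume $\omega_1<\dots<\omega_n$.

Let $\eta=K^{-\gamma}$ and $\epsilon=\eta^8$, where $\gamma$ is a sufficiently large absolute integer. We write $O^*(x)$ for a quantity of absolute value, or operator norm, at most $K^Cx$, where $C$ is absolute and independent of $\gamma$. Only finitely many such constants occur, and $\gamma$ is chosen after all of them. Spectra are compared entrywise after sorting.

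**Step 1: exact cover as product inequalities.** Define
$$l_j^+=\frac{1-e^{-\eta\omega_j}}{e^\eta-e^{-\eta\omega_j}},\qquad h_j^+=e^\eta l_j^+,\qquad l_j^-=1-h_j^+,\qquad h_j^-=1-l_j^+,$$
and $J_j^\pm=[l_j^\pm,h_j^\pm]$. Then $h_j^-=e^{\eta\omega_j}l_j^-$. Parametrize $J_j^+$ by $t=l_j^+e^{\eta z}$, $z\in[0,1]$, and put
$$\phi_j(z)=\eta^{-1}\log\big((1-t)/l_j^-\big).$$
We have $\phi_j(0)=\omega_j$, $\phi_j(1)=0$ and $\phi_j'=-t/(1-t)$. By the mean value theorem, $J_j^+$ contains $\omega_j/(1+\omega_j)$. Each interval has length at most $\eta$. Consequently:

- all intervals lie in $[\frac1{2K},1-\frac1{2K}]$, and $J_j^+\subset[\frac12,1)$;
- intervals of the same sign are at least $K^{-2}/2$ apart;
- the $J_j^+$ increase with $j$, and the $J_j^-$ decrease.

Moreover $\phi_j''=-\eta t/(1-t)^2\le-2\eta$, so
$$\phi_j(z)\ge\omega_j(1-z)+\eta z(1-z).\tag{3}$$

For $t\in[0,1]^n$, write $t^+_j=t_j$ and $t_j^-=1-t_j$. A *test* is a triple $(s,\mathcal I,\rho)$ with a sign $s$, a set $\mathcal I\subseteq[n]$ and $0\le\rho\le K$. The vector $t$ *passes with slack $\zeta$* if
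$$\prod_{j\in\mathcal I}t_j^s/l_j^s\le e^{\eta(\rho+\zeta)}.$$
We use the following $m=2n+q+1\le K$ tests, where $j\in[n]$ and $c\in[q]$:
$$(+,\{j\},1),\quad(-,\{j\},\omega_j),\quad(+,\{j:c\in S_j\},1),\quad\Big(-,[n],\sum_j\omega_j-\sum_cw_c\Big).$$

**Lemma 9.** *(a) If an exact cover exists, some $t\in\prod_jJ_j^+$ passes all tests with slack $0$. (b) If some $t\in[0,1]^n$ passes all tests with slack $2\eta^2$, an exact cover exists.*

*Proof.* (a) Take $t_j=l_j^+e^{\eta z_j}$, where $z$ is the indicator of the cover.

(b) The first two families of tests place $t_j$ within $O^*(\eta^3)$ of $J_j^+$. Move it to the nearest point $l_j^+e^{\eta z_j}$ of that interval. All tests are then passed with slack $O^*(\eta^2)$.

Put $\Delta_c=1-\sum_{j:c\in S_j}z_j$. The third family gives $\Delta_c\ge-O^*(\eta^2)$. The last test and (3) give
$$\sum_cw_c\Delta_c+\eta\sum_jz_j(1-z_j)\le O^*(\eta^2).$$
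Hence $\Delta_c=O^*(\eta^2)$ and $z_j(1-z_j)=O^*(\eta)$. After rounding each $z_j$ to $0$ or $1$, every $\Delta_c$ is an integer of size $O^*(\eta)$, and so vanishes. ∎

**Step 2: one test as two spectra.** To a test $(s,\mathcal I,\rho)$ associate $y=e^{-\eta\rho-\eta^3}$ and two lists of length $n$:
$$b=(y,1,\dots,1),\qquad g_j=\begin{cases}l_j^s&j\in\mathcal I,\\ h_j^s&j\notin\mathcal I.\end{cases}$$
When treating this test, we index eigenvalues in the same order as $g$: increasing if $s=+$, and decreasing if $s=-$.

**Lemma 10.** *(a) Suppose $t\in\prod_jJ_j^+$ passes the test with slack $0$. Then there are positive definite $G,F$ with spectra $b,g$ such that*
$$\mathrm{diag}(t^s)+\tfrac{\eta^3}{2K^2}I\preceq G^{-1/2}FG^{-1/2}\preceq\big(1-\tfrac1{4K}\big)I.$$
*(b) Let $\lambda_1,\dots,\lambda_n$ be the $n$ smallest eigenvalues of a matrix $T\succeq0$. Suppose that $Y$ has $n$ columns and that the spectra of $Y^\top Y$ and $Y^\top TY$ are within $O^*(\eta^4)$ of $b$ and $g$. Then $\prod_{j\in\mathcal I}\lambda_j/l_j^s\le e^{\eta(\rho+2\eta^2)}$.*

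*Proof.* (a) Define $\xi$ and $U=\mathrm{diag}(u)$ by
$$n\xi=\eta\rho+\eta^3-\sum_{j\in\mathcal I}\log(t_j^s/l_j^s),\qquad u_j=e^\xi\max(t_j^s,g_j).$$
Then $\eta^3\le n\xi\le2K\eta$ and $\prod_jg_j/u_j=y$. Also $g_j<u_j\le g_j+O^*(\eta)$ and $u_j-t_j^s\ge\xi/(2K)$. So $U$ obeys both required bounds.

Since the $g_j$ are well separated, there is a real vector $a$ with
$$a_j^2=(u_j-g_j)\prod_{i\ne j}\frac{u_j-g_i}{u_j-u_i}.$$
The characteristic polynomial of $U-aa^\top$ agrees with $\prod_i(x-g_i)$ at every $u_j$. Both are monic of degree $n$, so $U-aa^\top$ has spectrum $g$.

The matrix $G=I-U^{-1/2}aa^\top U^{-1/2}$ has determinant $y$, and therefore spectrum $b$. Finally, $F=G^{1/2}UG^{1/2}$ has the same spectrum as $U^{1/2}GU^{1/2}=U-aa^\top$.

(b) Put $G=Y^\top Y$, $F=Y^\top TY$ and $U=G^{-1/2}FG^{-1/2}$. Let $f_j$ and $u_j$ be the eigenvalues of $F$ and $U$. Since $U$ is a compression of $T$, we have $\lambda_j\le u_j$. Since $F$ has the spectrum of $U^{1/2}GU^{1/2}\preceq\|G\|U$, we have $f_j\le\|G\|u_j$. Thus
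$$\prod_{j\in\mathcal I}\frac{\lambda_j}{f_j}\le\prod_{j\in\mathcal I}\frac{u_j}{f_j}=\frac1{\det G}\prod_{j\notin\mathcal I}\frac{f_j}{u_j}\le\frac{\|G\|^{n-|\mathcal I|}}{\det G}.$$
All entries of $b$ and $g$ are at least $1/(2K)$. Hence $\prod_{j\in\mathcal I}\lambda_j/l_j^s\le y^{-1}e^{O^*(\eta^4)}\le e^{\eta\rho+2\eta^3}$. ∎

**Step 3: all tests as four spectra.** Number the tests by $k\in[m]$, with signs $s_k$ and lists $b_k,g_k$. Compute lists $\hat b_k,\hat g_k$ of integer multiples of $\epsilon$ that are within $\epsilon$ of $b_k,g_k$, keeping the entries equal to $1$.

Let $p=mn$. Define lists $\Lambda_0,\dots,\Lambda_3$ of length $p$, each made of $m$ clusters of $n$ numbers. The $k$-th clusters are as follows.

| | $\Lambda_0$ | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ |
|---|---|---|---|---|
| $s_k=+$ | $k+\epsilon\hat b_k$ | $k+\epsilon\hat b_k$ | $k+\epsilon\hat g_k$ | $(k,\dots,k)$ |
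| $s_k=-$ | $k+\epsilon\hat b_k$ | $(k,\dots,k)$ | $k+\epsilon\hat g_k$ | $(k,\dots,k)$ |

Partition $p\times p$ matrices into $n\times n$ blocks, and let $\Theta=\bigoplus_kkI_n$.

**Lemma 11.** *If $E=O^*(1)$ is symmetric, the spectrum of $\Theta+\epsilon E$ is within $O^*(\epsilon^2)$ of that of $\bigoplus_k(kI+\epsilon E_{kk})$. The same holds when $k$ ranges over a subset of $[m]$.*

*Proof.* Let $\Omega$ be the skew-symmetric matrix with blocks $\Omega_{kk}=0$ and $\Omega_{kk'}=E_{kk'}/(k-k')$. Then
$$e^{\epsilon\Omega}(\Theta+\epsilon E)e^{-\epsilon\Omega}=\Theta+\epsilon(E+\Omega\Theta-\Theta\Omega)+O^*(\epsilon^2).$$
The term in parentheses is $\bigoplus_kE_{kk}$. Apply Weyl's inequality. ∎

Call a quadruple of symmetric $p\times p$ matrices *admissible* if
$$M_3\preceq M_1\preceq M_0,\qquad M_3\preceq M_2\preceq M_0,\qquad\mathrm{rank}(M_0-M_2)\le n.$$

**Lemma 12.** *If an exact cover exists, some admissible quadruple has spectra exactly $\Lambda_0,\dots,\Lambda_3$.*

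*Proof.* Take $t$ from Lem. 9(a) and put $T_\pm=\mathrm{diag}(t^\pm)$, so that $T_++T_-=I$.

*Construction of $M_0$ and $M_2$.* Let $x=(x_1,\dots,x_m)\in[-\eta^4,\eta^4]^p$. For test $k$, take the matrices of Lem. 10(a). Keep their eigenvectors and replace their spectra by $\hat b_k$ and $\hat g_k+x_k$. Call the results $G_k$ and $F_k$. This moves $U_k=G_k^{-1/2}F_kG_k^{-1/2}$ by $O^*(\eta^4)$. With $\kappa=\eta^3/(4K^2)$, we therefore have
$$T_{s_k}+\kappa I\preceq U_k\preceq I.\tag{4}$$
Put $R_k=G_k^{1/2}(I-U_k)^{1/2}$, so that $R_kR_k^\top=G_k-F_k$. Stack these blocks into $R\in\mathbb R^{p\times n}$ and set
$$M_0=\Theta+\epsilon\bigoplus_kG_k,\qquad M_2=M_0-\epsilon RR^\top.$$
The spectrum of $M_0$ is $\Lambda_0$. By Lem. 11, the $k$-th cluster of eigenvalues of $M_2$ is $k+\epsilon(\hat g_k+x_k+\psi_k(x))$, where $\psi$ is continuous and $\psi=O^*(\epsilon)$. So $-\psi$ maps the cube into itself, and Brouwer's theorem gives $x=-\psi(x)$. For this $x$, the spectrum of $M_2$ is exactly $\Lambda_2$.

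*Construction of $M_3$ and $M_1$.* Split $\mathbb R^p=H^+\oplus H^-$ according to the signs of the tests. Write $R=R^++R^-$, where $R^s$ retains the blocks of sign $s$. Define
$$M'=M_0-\epsilon\big(R^+T_-^{-1}(R^+)^\top+R^-T_+^{-1}(R^-)^\top\big).$$
The scalar inequality $(\alpha+\beta)^2\le\alpha^2/(1-t_j)+\beta^2/t_j$, applied in each coordinate, gives $M'\preceq M_2$.

By (4), $I-U_k\preceq(1-\kappa)T_{-s_k}$, and hence $R_kT_{-s_k}^{-1}R_k^\top\preceq(1-\kappa)G_k$. The $k$-th diagonal block of $(M'-\Theta)/\epsilon$ is therefore at least $\kappa G_k\succeq\frac\kappa2I$.

Both $M'$ and $M_0$ preserve $H^+$ and $H^-$. By Lem. 11 on each of these subspaces, the $n$ eigenvalues of $M'$ near $k$ are at least $k+\epsilon\kappa/2-O^*(\epsilon^2)>k$. Lower them to $k$, keeping the eigenvectors. This yields $M_3\preceq M'$, which has spectrum $\Lambda_3$ and preserves $H^\pm$.

Let $M_1$ equal $M_0$ on $H^+$ and $M_3$ on $H^-$. It has spectrum $\Lambda_1$ and satisfies $M_3\preceq M_1\preceq M_0$. ∎

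**Lemma 13.** *If an admissible quadruple has spectra within $\epsilon^2$ of $\Lambda_0,\dots,\Lambda_3$, an exact cover exists.*

*Proof.* Choose an orthonormal basis in which $\|M_3-\Theta\|\le\epsilon^2$, and put $E_i=(M_i-M_3)/\epsilon$. Then $0\preceq E_i\preceq E_0$ and $\mathrm{tr}\,E_0\le2p$, so $E_i=O^*(1)$. By Lem. 11, up to $O^*(\epsilon)$:

- $(E_0)_{kk}$ has spectrum $b_k$;
- $(E_2)_{kk}$ has spectrum $g_k$;
- $(E_1)_{kk}$ has spectrum $b_k$ if $s_k=+$, and $0$ otherwise.

Let $X^+=E_1^{1/2}$ and $X^-=(E_0-E_1)^{1/2}$, and let $X_k^\pm$ be their $k$-th blocks of $n$ columns. Taking traces of the blocks above gives $\|X_k^{-s_k}\|_{\mathrm F}^2=O^*(\epsilon)$. Thus $X_k^{-s_k}=O^*(\eta^4)$.

Write $E_0-E_2=RR^\top$ with $R\in\mathbb R^{p\times n}$. Since $E_2\succeq0$, every vector $v$ satisfies $\|R^\top v\|^2\le\|X^+v\|^2+\|X^-v\|^2$. The map $(X^+v,X^-v)\mapsto R^\top v$ therefore extends to a linear contraction. That is, there are $\Gamma_\pm\in\mathbb R^{n\times p}$ with
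$$R^\top=\Gamma_+X^++\Gamma_-X^-,\qquad\Gamma_+\Gamma_+^\top+\Gamma_-\Gamma_-^\top\preceq I_n.$$
For a test $k$ of sign $s$, put $Y=X_k^s$. Then
$$(E_0)_{kk}=Y^\top Y+O^*(\eta^4),\qquad(E_2)_{kk}=Y^\top(I_p-\Gamma_s^\top\Gamma_s)Y+O^*(\eta^4).$$
So Lem. 10(b) applies to $I_p-\Gamma_s^\top\Gamma_s$, whose $n$ smallest eigenvalues are those of $T_s=I_n-\Gamma_s\Gamma_s^\top$.

Let $t_1\le\dots\le t_n$ be the eigenvalues of $T_+$; they lie in $[0,1]$. Since $T_-\succeq I-T_+$, the $j$-th largest eigenvalue of $T_-$ is at least $1-t_j$. Hence $t$ passes the tests of both signs with slack $2\eta^2$, and Lem. 9(b) applies. ∎

**Step 4: the Gaussians.** Put $(D_0,D_1,D_2,D_3)=(3p,\,2p,\,3p-n,\,p)$. Let $\delta_x=N$ for $x\in\{v_0,v_1,v_2\}$. Let $\delta_x=N+\nu(x)$ for the other nodes of type 0, and $\delta_x=\nu(x)$ for nodes of type 3. Along the order, $\delta$ never increases, and it strictly decreases within a type. Thus $d_x=D_{\pi(x)}+\delta_x$ strictly decreases, and $d_{v_0}-d_{v_2}=n$.

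Define the $d_x\times d_x$ matrices
$$A_x=\mathrm{diag}(\Lambda_{\pi(x)},0,\dots,0),\qquad\Sigma_x=I+LA_x,\qquad\text{where }L=4N^2(m+2)\epsilon^{-4}.$$
The entries of $\Sigma_x$ are integers of polynomial magnitude, computable in polynomial time. A Stiefel matrix $V$ solves an edge $x<y$ exactly when $V^\top A_xV=A_y$.

*Part 1.* Within a type, (2) is immediate. Between different types, its first inequality holds because every entry of $\hat g_k$ lies between $0$ and $\min\hat b_k$. Its second holds because $d_x-d_y\ge n$, and moving $n$ places down the spectrum reaches a lower cluster or zero.

*Part 2.* Take the quadruple of Lem. 12 and write $M_0-M_2=QQ^\top$ with $Q\in\mathbb R^{p\times n}$. With semicolons denoting vertical stacking, define matrices $Z_i\in\mathbb R^{D_i\times p}$ by
$$Z_3=M_3^{1/2},\qquad Z_1=\big[Z_3;(M_1-M_3)^{1/2}\big],$$
$$Z_0=\big[Z_1;(M_0-M_1)^{1/2}\big],\qquad Z_2=\big[Z_3;(M_2-M_3)^{1/2};0\big].$$
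Then $Z_i^\top Z_i=M_i$. The matrices $Z_0$ and $[Z_2;Q^\top]$ share their first $p$ rows, and their remaining rows have the same Gram matrix $M_0-M_3$. Hence $Z_0=O[Z_2;Q^\top]$ for an orthogonal $O$ fixing the first $p$ coordinates.

Let $V_{01},V_{03},V_{13},V_{23}$ be the coordinate inclusions, and let $V_{02}$ be the coordinate inclusion followed by $O$. These maps satisfy (1) and $V_{ij}^\top Z_i=Z_j$.

Assign to node $x$ the matrix $Z_{\pi(x)}Z_{\pi(x)}^\top\oplus0_{\delta_x}$, which has the spectrum of $A_x$. For $x<y$, use $V_{\pi(x)\pi(y)}$ on the first summand and the coordinate inclusion on the second. An orthogonal change of basis at each node completes the realization.

*Part 3.* For centered laws with covariances $\Sigma,\Sigma'$, the Cauchy–Schwarz inequality applied to an optimal coupling gives
$$\|\Sigma-\Sigma'\|\le\big(\|\Sigma\|^{1/2}+\|\Sigma'\|^{1/2}\big)W_2.$$
Suppose a consistent CAN has $W_2<1$ on every edge. As $\|\Sigma_x\|\le L(m+2)$, each edge satisfies $\|V_{xy}^\top A_xV_{xy}-A_y\|\le\epsilon^2/N$. These errors add along chains. With $V_i=V_{v_0v_i}$, we obtain
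$$\|V_i^\top A_{v_0}V_i-A_{v_i}\|\le\epsilon^2,\qquad i=0,\dots,3.$$
Write $A_{v_0}=ZZ^\top$, where $Z$ has $p$ columns, and put $M_i=Z^\top V_iV_i^\top Z$. By (1), the range of $V_3$ lies in the ranges of $V_1$ and $V_2$, and the range of $V_2$ has codimension $n$. So the quadruple is admissible.

The spectrum of $M_i$ consists of the $p$ largest eigenvalues of $V_i^\top A_{v_0}V_i$, and is thus within $\epsilon^2$ of $\Lambda_i$. By Lem. 13, an exact cover exists. ∎

### A.3 Proof of Theorem 6

Realizability is a polynomial system of polynomial size, so it lies in $\exists\mathbb R$. For hardness, we start from quadratic equations in $x_1,\dots,x_n$, to be solved in the unit ball.

**Normal form.** Homogenize with a variable $x_0$, and add the equation $x_0^2=x_1^2+\dots+x_{n+1}^2$ with a new variable $x_{n+1}$. The instance is positive exactly when this system has a nonzero solution. Substitute $y_0=x_0$ and $y_i=x_i+2x_0$ for $i\ge1$. A nonzero solution scaled to $x_0=1$ then has all $y_i>0$. We make three further changes.

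1. Introduce variables $y_{ij}=y_i+y_j$ for $i<j$, and replace $y_iy_j$ by $(y_{ij}^2-y_i^2-y_j^2)/2$.
2. Append the two terms $y_0^2-y_0^2$ to each quadratic equation, without cancelling. List each such equation twice, with opposite signs.
3. Replace the variable in each quadratic term by a fresh copy, tied to it by a linear equation.

Index all variables by $a\in\mathcal A$. The copies in one quadratic equation form a *group*. Every other variable forms a singleton group with coefficient $0$. The system now reads
$$Cy=0,\qquad\sum_{a\in Q}\kappa_ay_a^2=0\quad\text{for every group }Q,\tag{5}$$
where $C$ has $h$ rows and columns $c_a$. It has the following properties.

- **(N1)** For a positive instance, (5) has a solution with all entries positive. For a negative instance, its only solution is $0$.
- **(N2)** The columns $c_a$, $a\in Q$, are linearly independent. Indeed, each copy has its own linear equation, and no column vanishes.
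- **(N3)** Each group equation alone has a positive solution, since it is trivial or has coefficients of both signs.
- **(N4)** Some positive $y$ satisfies $Cy=0$ and $\sum_{a\in\mathcal A}\kappa_ay_a^2=0$. Take all $y_i=1$ and extend linearly; the paired equations cancel.

**The network.** A node of type 0 has $h$ context variables and further variables indexed by $\mathcal A\times\{+,-\}$. Its covariance is
$$I+\theta\begin{pmatrix}0&C&-C\\ C^\top&\mathrm{diag}(\kappa)&0\\ -C^\top&0&\mathrm{diag}(\kappa)\end{pmatrix}.$$
Here $1/\theta$ is one plus the sum of the absolute entries of the displayed block matrix, so the covariance is positive definite. Nodes of the other types have identity covariance.

Context variables remain singleton blocks at every node. The other variables are aggregated as follows:

- type 1 has the two blocks $\mathcal A\times\{+\}$ and $\mathcal A\times\{-\}$;
- type 2 has one block $Q\times\{+,-\}$ per group;
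- type 3 has a single block.

Inclusion of blocks defines the priors. To make dimensions strictly decrease, give node $x$ an additional $\nu(x)$ independent standard variables, aggregated along $x<x'$ by $a\mapsto\min(a,\nu(x'))$.

A Stiefel matrix respecting the prior solves an edge from type 0 to another type if and only if each column $u$ associated with a block of $\mathcal A\times\{+,-\}$ satisfies
$$\sum_ac_a(u_{a,+}-u_{a,-})=0,\qquad\sum_a\kappa_a(u_{a,+}^2+u_{a,-}^2)=0.\tag{6}$$

**Every edge is solvable.** For edges from type 0 to type 1 or 3, normalize the restrictions of $(y,y)$, with $y$ from (N4). For the edge to type 2, do the same with (N3). On all remaining edges, and on the additional variables, any Stiefel matrix that is positive on the support of the prior works. All these solutions can be computed in polynomial time, with entries that are square roots of rationals.

**Positive instances are realizable.** Let $y$ be a positive solution of (5), and put $w=(y,y)$. For a block $\beta$ contained in a coarser block $\beta'$, let the corresponding entry of $V$ be $\|w|_\beta\|/\|w|_{\beta'}\|$. Treat the additional variables in the same way, starting from the all-ones vector on $[N]$, and use the identity on context variables. The ratios telescope, so (1) holds. Equations (6) follow from (5).

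**Realizable instances are positive.** Let $w\ne0$ be the column of $V_{v_0v_3}$ associated with the block $\mathcal A\times\{+,-\}$. By (1), its restriction to a block of type 1 or 2 is a multiple of a column of $V_{v_0v_1}$ or $V_{v_0v_2}$. Each restriction therefore satisfies (6).

On blocks of type 2, the linear equation and (N2) give $w_{a,+}=w_{a,-}=:y_a$. The quadratic equation then gives the group equations. On blocks of type 1, the linear equation gives $Cy=0$. Thus $y$ is a nonzero solution of (5), and (N1) applies. ∎

### A.4 Proof of Theorem 7

*Part 1.* Let $s_{i,1}\ge\dots\ge s_{i,r}\ge0$ be the $r$ largest eigenvalues of $A_i$, and let $s$ exceed all of them. Interlacing gives $s_{j,a}\le s_{i,a}$ whenever $i\le j$.

We use the standard Hilbert space model of Brownian motion. In $L^2([0,s])^r\oplus\ell^2$, let $f_a$ be the constant function $1$ in the $a$-th copy of $L^2$. Let $f_{i,a}$ be the indicator of $[0,s_{i,a}]$ in that copy. Put
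$$U_i'=\mathrm{span}\{f_{j,a}:j\ge i,\ a\in[r]\},\qquad U_i=U_i'\oplus\mathbb R^{d_i-\dim U_i'},$$
where the last summand uses the first coordinates of $\ell^2$. As $\dim U_i'\le rN$, this is well defined, and $d_i-\dim U_i'\ge d_j$ for $i<j$. Hence $U_j\subset U_i$.

The projection of $f_a$ onto $U_i$ is $f_{i,a}$. So the compression of $\sum_af_af_a^*$ to $U_i$ is $\sum_af_{i,a}f_{i,a}^*$, which has the spectrum of $A_i$. In suitable orthonormal bases, the inclusions $U_j\subset U_i$ realize the collection.

*Part 2.* Write $N=2k+1$. Take nodes $0,b_1,\dots,b_k,a_1,\dots,a_k$, with edges $0<b_v$ for all $v$, and $b_v<a_u$ for $u\le v$. Give the three levels dimensions $3D$, $2D$ and $D$. Let all $A_i$ have rank $r$ and a single nonzero eigenvalue, equal to $k$ at node $0$ and to $u$ at $a_u$ and $b_u$. Since $D\ge r$, condition (2) holds on every edge.

Suppose a realization exists. Write $A_0=ZZ^\top$, where $Z$ has $r$ columns, and put $\Pi_x=V_{0x}V_{0x}^\top$. Then
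$$Z^\top\Pi_{a_u}Z=uI_r=Z^\top\Pi_{b_u}Z.$$
Since $\Pi_{b_u}-\Pi_{a_u}$ is a projection, $X_u:=\Pi_{a_u}Z$ equals $\Pi_{b_u}Z$. For $u\le v$ it follows that
$$X_u^\top X_v=Z^\top\Pi_{a_u}\Pi_{b_v}Z=uI_r.$$
The matrix $(\min(u,v))_{u,v}$ is nonsingular, so the $kr$ columns of $X_1,\dots,X_k$ are independent. They all lie in the range of $\Pi_{b_k}$, whose dimension is $2D<kr$. This is a contradiction. ∎

## References

- A. Alekseev, M. Christandl, T. C. Fraser. The tetrahedral Horn problem and asymptotics of U(n) 6j symbols. arXiv:2510.04877, 2025.
- A. Borobia, R. Canogar. The real nonnegative inverse eigenvalue problem is NP-hard. *Linear Algebra Appl.*, 2017. arXiv:1608.00931.
- G. D'Acunto, P. Di Lorenzo, S. Barbarossa. Networks of causal abstractions: a sheaf-theoretic framework. arXiv:2509.25236, 2025a.
- G. D'Acunto, F. M. Zennaro, Y. Felekis, P. Di Lorenzo. Causal abstraction learning based on the semantic embedding principle. *ICML*, 2025b.
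- G. D'Acunto, P. Di Lorenzo, S. Barbarossa. Learning consistent causal abstraction networks. arXiv:2602.02623, 2026.
- R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17, 1966.
- K. Fan, G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.* 9, 1957.
- M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
- G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15, 1973.
- A. Klyachko. Stable bundles, representation theory and Hermitian operators. *Selecta Math.* 4, 1998.
- A. Knutson, T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.* 12, 1999.
- C.-K. Li, R. Mathias. The Lidskii–Mirsky–Wielandt theorem: additive and multiplicative versions. *Numer. Math.* 81, 1999.
- C.-K. Li, Y.-T. Poon. Principal submatrices of a Hermitian matrix. *Linear Multilinear Algebra* 51, 2003.
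- R. Massidda, S. Magliacane, D. Bacciu. Learning causal abstractions of linear structural causal models. *UAI*, 2024.
- M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. *Oper. Res.* 17, 1969.
- F. Russo, M. Somers. Operationalising relative causal knowledge: backbone identifiability from private reports on a shared outcome. arXiv:2608.10664, 2026.
- M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.
- W. Schooltink, F. M. Zennaro. Multi-level causal embeddings. arXiv:2602.22287, 2026.
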